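# An Elementary Proof of Weak Convergence for Tests of Mutual or Serial Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The null distribution of independence tests built on the Möbius transformation of empirical characteristic functions is revisited. The main limit theorem of Bilodeau and Guetsop Nangue (2017) states that, under the integral condition of Marcus and Csörgő, the Möbius processes converge jointly to independent Gaussian processes. Its difficult part is tightness, which is usually imported from the entropy theory of random Fourier series. A short proof is given here under the same condition, with tightness included. The empirical characteristic process is averaged over deterministic sets, and the averages are compared by the inequalities of Hölder and Khintchine. No covering number, random metric or regularity theorem for Gaussian processes is needed. The limit theorems for the dependence statistics and for serial independence are obtained from the same expansion.

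**Keywords:** Distance covariance, empirical characteristic function, Hilbert-Schmidt independence criterion, Möbius transformation, tightness

## 1. Introduction

The problem of deciding whether $p$ random vectors are independent can be approached by comparing their joint empirical characteristic function with the product of its marginals (Csörgő, 1985). The Möbius transformation splits this comparison into one process for each subset of components. The splitting is useful because the processes are asymptotically independent under the null hypothesis, so that tests for different subsets can be combined.

For distribution functions, the method was developed by Blum et al. (1961), Deheuvels (1981) and Ghoudi et al. (2001). Bilodeau and Lafaye de Micheaux (2005) applied it to characteristic functions with normal marginals. Bilodeau and Guetsop Nangue (2017), hereafter BGN, treated unknown marginals. Their main result, Theorem 5, is the joint weak convergence of the Möbius processes. Their Theorem 6 deduces the limit of the Hilbert-Schmidt independence criterion ($HSIC$) statistics, and their Theorems 7 and 8 are the serial versions. All four are proved in this paper.

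The proof in BGN ultimately rests on the tightness of the empirical characteristic process, due to Marcus (1981) and Csörgő (1981). The main contribution here is a direct proof of that fact. It starts from the observation that averaging the process over translates of a set amounts to multiplying each observation's term by a weight. Hölder's inequality bounds the supremum of such an average by an $L^q$ norm, and Khintchine's inequality bounds that norm. A telescoping sum then reproduces the integral condition exactly.

Section 2 defines the processes and expands them around sums of centered products. Section 3 states the limit theorems. Earlier proofs and the origin of the ideas are discussed in Section 4, and Section 5 deals with serial independence. Proofs are collected in the appendix.

## 2. Möbius Transformation

Let $Z_k=(Z_k^{(1)},\ldots,Z_k^{(p)})$, $k\ge1$, be identically distributed random vectors, with $Z_k^{(j)}\in\mathbb R^{d_j}$ and $d=\sum_j d_j$. Except in Section 5, the vectors $Z_1,Z_2,\ldots$ are independent. The characteristic functions of $Z_1$ and $Z_1^{(j)}$ are denoted $f$ and $f^{(j)}$. For $C\subseteq\{1,\ldots,p\}$, put $d_C=\sum_{j\in C}d_j$ and $t^{(C)}=(t^{(j)}:j\in C)$, define $Z_k^{(C)}$ likewise, and let

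$$f_n^{(C)}(t^{(C)})=\frac1n\sum_{k=1}^n e^{i\langle t^{(C)},Z_k^{(C)}\rangle}.$$

Braces are omitted for singletons, and the superscript is omitted for the full set.

Let $\mathcal I_p$ consist of the subsets with at least two elements. The Möbius process of $B\in\mathcal I_p$ is

$$
\begin{aligned}
R_{nB}(t^{(B)})&=\sqrt n\sum_{C\subseteq B}(-1)^{|B\setminus C|}f_n^{(C)}(t^{(C)})\prod_{j\in B\setminus C}f_n^{(j)}(t^{(j)})\\
&=\frac1{\sqrt n}\sum_{k=1}^n\prod_{j\in B}\left[e^{i\langle t^{(j)},Z_k^{(j)}\rangle}-f_n^{(j)}(t^{(j)})\right].
\end{aligned}\tag{1}
$$

The two forms agree, as is seen by multiplying out the last product. For nonempty $C$, the same sum with the true marginals is

$$U_{nC}=\frac1{\sqrt n}\sum_{k=1}^n\xi_k^{(C)},\qquad \xi_k^{(C)}(t^{(C)})=\prod_{j\in C}\left[e^{i\langle t^{(j)},Z_k^{(j)}\rangle}-f^{(j)}(t^{(j)})\right].\tag{2}$$

Each bracket in (1) equals $\xi_k^{(j)}-n^{-1/2}U_{nj}$. Multiplying out once more, as in Ghoudi et al. (2001) and BGN, gives

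$$R_{nB}-U_{nB}=\sum_{\emptyset\ne C\subsetneq B}\frac{(-1)^{|C|}}{n^{|C|/2}}\,U_{n,B\setminus C}\prod_{j\in C}U_{nj}+\frac{(-1)^{|B|}}{n^{(|B|-1)/2}}\prod_{j\in B}U_{nj}.\tag{3}$$

Every coefficient in (3) has modulus at most $n^{-1/2}$. Within each term, the factors are functions of disjoint groups of variables.

## 3. Dependence Statistics

Let $w^{(j)}$ be a $\sigma$-finite Borel measure on $\mathbb R^{d_j}$, and let $w_C$ be the product of the $w^{(j)}$, $j\in C$. The statistic attached to $B\in\mathcal I_p$ is

$$W_{nB}=\frac1n\int|R_{nB}|^2\,dw_B.\tag{4}$$

The only requirement on the weights will be

$$\tau_j=\int\left(1-|f^{(j)}|^2\right)dw^{(j)}<\infty,\qquad j=1,\ldots,p.\tag{5}$$

### 3.1 Hilbert-Schmidt Independence Criterion and Distance Covariance

Symmetric probability measures $w^{(j)}$ give the $HSIC$ statistics of BGN, which extend those of Gretton et al. (2005). In this case $\tau_j\le1$, so (5) always holds.

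Distance covariance (Székely et al., 2007) of index $0<\alpha<2$ uses a density proportional to $|t|^{-d_j-\alpha}$, normalized so that $\int(1-\cos\langle t,z\rangle)\,dw^{(j)}(t)=|z|^\alpha$. Tonelli's theorem gives $\tau_j=\mathbb E|Z_1^{(j)}-Z_2^{(j)}|^\alpha$. Thus, (5) holds when each component has a finite moment of order $\alpha$.

### 3.2 Asymptotic Distribution

The space $\mathcal C(\mathbb R^d,\mathbb C)$ of continuous functions carries the topology of uniform convergence on compact sets, and $\Rightarrow$ denotes weak convergence. Let $\lambda$ be Lebesgue measure, $Q=(-1/2,1/2)^d$ and $\psi=(1-\operatorname{Re}f)^{1/2}$. The nondecreasing rearrangement of $\psi$ is

$$\bar\psi(h)=\sup\left\{y\in[0,1]:\ \lambda\{t\in Q:\psi(t)<y\}<h\right\}.$$

The tail condition assumed by BGN, their equation (14), is

$$\int_0^1\frac{\bar\psi(h)}{h\left(\log\frac1h\right)^{1/2}}\,dh<\infty.\tag{6}$$

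The first theorem is the result of Marcus (1981) and Csörgő (1981). The components of $Z_1$ need not be independent for it.

**Theorem 1** *Under (6), the sequence $X_n=\sqrt n\,(f_n-f)$ is tight in $\mathcal C(\mathbb R^d,\mathbb C)$.*

The second is the main theorem of BGN, with its hypotheses and conclusions unchanged.

**Theorem 2** *Suppose that $Z_1^{(1)},\ldots,Z_1^{(p)}$ are mutually independent and that (6) holds. Then*

$$(R_{nB}:B\in\mathcal I_p)\Rightarrow(R_B:B\in\mathcal I_p)\quad\text{in}\quad\prod_{B\in\mathcal I_p}\mathcal C(\mathbb R^{d_B},\mathbb C).$$

*The limits $R_B$ are mutually independent, zero mean, complex Gaussian processes. They satisfy $\bar R_B(t^{(B)})=R_B(-t^{(B)})$, and $\mathbb E[R_B(t^{(B)})\bar R_B(s^{(B)})]$ equals*

$$\Gamma_B(t^{(B)},s^{(B)})=\prod_{j\in B}\left[f^{(j)}(t^{(j)}-s^{(j)})-f^{(j)}(t^{(j)})f^{(j)}(-s^{(j)})\right].\tag{7}$$

The statistics (4) are squared $L^2$ norms, and their convergence does not require (6).

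**Theorem 3** *Suppose that $Z_1^{(1)},\ldots,Z_1^{(p)}$ are mutually independent and that (5) holds. Then the processes $R_{nB}$, $B\in\mathcal I_p$, converge jointly in the spaces $L^2(w_B)$ to independent, zero mean Gaussian elements $R_B$ with the same second moments as $\xi_1^{(B)}$. Consequently,*

$$(nW_{nB}:B\in\mathcal I_p)\Rightarrow\left(\int|R_B|^2dw_B:B\in\mathcal I_p\right),$$

*and the coordinates of the limit are mutually independent. When (6) also holds, the $R_B$ can be taken to be the processes of Theorem 2.*

For probability weights, this gives Theorem 6 of BGN. It also covers the asymptotic independence of the distance covariance statistics, which they left open; later work on that case is cited below.

## 4. Other Proofs

BGN take the convergence of the processes (2) from Bilodeau and Lafaye de Micheaux (2005, Theorem 2.1), and this depends on Theorem 1. Böttcher et al. (2019) also rely on the convergence of the empirical characteristic process. Under the sharp condition (6), that convergence belongs to the theory of random Fourier series (Fernique, 1978; Marcus and Pisier, 1981).

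After symmetrization, the standard argument of this theory has three stages. The entropy bound of Dudley (1967) is applied conditionally, for a metric which depends on the sample. Covering numbers are converted to rearrangements, as in Jain and Marcus (1974). Finally, an inequality for rearrangements replaces the random metric by its average. The proof in the appendix is simpler in the following respects.

1. The three stages are replaced by Hölder's inequality and one telescoping sum. The sets used are level sets of $\psi$, which are already present in (6) and do not depend on the sample.
2. Continuity of the Gaussian limit is a consequence of the proof and needs no separate theorem.
3. The single identity (3) removes the estimated marginals in both the uniform and the $L^2$ norms. Neither a Glivenko-Cantelli theorem nor a truncation of the integrals (4) is needed.

Several ingredients have known sources. Averaging a process over small balls goes back to Garsia et al. (1970) and to the majorizing measures of Fernique (1975). The doubly exponential scale is the customary one in chaining (Talagrand, 2014). The closest antecedent is Pisier's description of almost surely continuous random Fourier series through sums of convolutions of an $L^2$ function with an $L(\log L)^{1/2}$ function; see Marcus and Pisier (1981, Chapter VI). The telescoping sum below is an explicit decomposition of that kind. What is proposed here is to apply it directly to the empirical process, with ordinary $L^q$ norms.

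The use of Hilbert space norms to remove empirical centering is due to Rubenstein et al. (2016), for bounded kernels and up to three components. Diz-Castro et al. (2026) also treat $HSIC$ through a Hilbert space central limit theorem. The proof of Theorem 3 follows the same principle. For distance covariance, Chakraborty and Zhang (2019) and Böttcher et al. (2019) found the limits of the individual statistics and of their sums over subsets, so no priority is claimed for that case. For general weights, Böttcher (2020) uses either a logarithmic moment or second moments of the distances. Theorem 3 needs only (5).

## 5. Tests of Serial Independence

Let $Y_1,Y_2,\ldots$ take values in $\mathbb R^{d_1}$, fix $p\ge2$, and set $Z_k=(Y_k,\ldots,Y_{k+p-1})$. The quantities (1) and (4) computed from these overlapping vectors are denoted $R_{nB,s}$ and $W_{nB,s}$. Only one subset is retained among translates, which leaves the family $\mathcal B_p=\{B\in\mathcal I_p:1\in B\}$. The next result contains Theorems 7 and 8 of BGN.

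**Theorem 4** *Suppose that $Y_1,Y_2,\ldots$ are independent with common characteristic function $f^{(1)}$.*

(i) *If $f$ or $f^{(1)}$ satisfies (6), the conclusions of Theorem 2 hold for $(R_{nB,s}:B\in\mathcal B_p)$.*

(ii) *Under (5), the conclusions of Theorem 3 hold for $(R_{nB,s}:B\in\mathcal B_p)$ and $(nW_{nB,s}:B\in\mathcal B_p)$.*

BGN do not repeat the tail condition in their Theorem 7, but their proof uses it. The following remark, which is not needed elsewhere, shows that it cannot be dropped. Let $Y_1$ be nonconstant, fix $u$ with $|f^{(1)}(u)|<1$, and suppose that the limit $R_{\{1,2\}}$ is continuous. With an independent standard normal variable $N$, put

$$S=\left(1-|f^{(1)}(u)|^2\right)^{-1/2}R_{\{1,2\}}(\cdot,u)+Nf^{(1)}.$$

If $S'$ is an independent copy of $S$, then $\operatorname{Re}S+\operatorname{Im}S'$ is a continuous stationary Gaussian process with covariance $\operatorname{Re}f^{(1)}(t-s)$. Such a process exists only if $f^{(1)}$ satisfies (6) (Fernique, 1975; Marcus and Pisier, 1981).

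## 6. Conclusion

The weak convergence theorems of BGN were proved from three elementary facts. Averages of the empirical characteristic process over level sets of $\psi$ approximate it uniformly in $n$. Centered products built on different sets of independent variables are orthogonal. Estimation of the marginals contributes only terms of order $n^{-1/2}$. The tail condition enters through the first fact alone, which explains why the test statistics do not need it.

## Appendix A: Proofs

Besides basic integration theory and the multivariate central limit theorem, the following textbook facts are used.

- A tight sequence converges weakly if its finite dimensional distributions converge. In a separable Hilbert space, convergence of the characteristic functionals plays the same role.
- For $K=[-M,M]^d$, let $\|x\|_K=\sup_K|x|$ and $\omega_K(x,\delta)=\sup\{|x(t)-x(s)|:s,t\in K,\ |t-s|\le\delta\}$. By the Arzelà-Ascoli theorem, continuous processes $X_n$ with $X_n(0)=0$ form a tight sequence if $\lim_{\delta\to0}\sup_n\mathbb E\,\omega_K(X_n,\delta)=0$ for every such $K$ (Kallenberg, 2002, Chapter 16).
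- If $(\zeta_k)$ is a real, stationary, $(p-1)$-dependent sequence with zero mean and finite variance, then $n^{-1/2}\sum_{k\le n}\zeta_k$ is asymptotically normal with zero mean and variance $\mathbb E\zeta_1^2+2\sum_{u=1}^{p-1}\mathbb E\zeta_1\zeta_{1+u}$ (Ferguson, 1996, Chapter 11). This is needed only for Theorem 4.

**Proof [Theorem 1]** Fix a cube $K=[-M,M]^d$ and let $K'=K+Q$. For a bounded Borel function $a:\mathbb R^d\to\mathbb C$, write $\|a\|=(\mathbb E|a(Z_1)|^2)^{1/2}$ and define

$$X_n[a](t)=\frac1{\sqrt n}\sum_{k=1}^n\left[\eta_k(t)-\mathbb E\eta_k(t)\right],\qquad\eta_k(t)=a(Z_k)e^{i\langle t,Z_k\rangle}.$$

This process is continuous in $t$ and linear in $a$, and $X_n[1]=X_n$.

*Level sets.* The numbers $y_m=\bar\psi(\exp(-2^m))$, $m\ge1$, are nonincreasing. The substitution $h=e^{-u}$ turns the integral (6) into $\int_0^\infty\bar\psi(e^{-u})u^{-1/2}du$. The part over $[2^{m-1},2^m]$ is at least $2^{m/2}y_m/2$, so

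$$\sum_m2^{m/2}y_m<\infty.\tag{8}$$

From now on, $m$ is large enough that $y_m<1$. The definition of $\bar\psi$ gives $\lambda\{v\in Q:\psi(v)<y\}\ge\exp(-2^m)$ for $y_m<y\le1$. Letting $y$ decrease to $y_m$ shows that

$$V_m=\{v\in Q:\psi(v)\le y_m\}\quad\text{satisfies}\quad\lambda(V_m)\ge\exp(-2^m).$$

Let $\varphi_m(z)=\lambda(V_m)^{-1}\int_{V_m}e^{i\langle v,z\rangle}dv$, so that $|\varphi_m|\le1$. Since $\mathbb E|1-e^{i\langle v,Z_1\rangle}|^2=2\psi(v)^2$, Jensen's inequality gives

$$\|1-\varphi_m\|\le\sqrt2\,y_m.\tag{9}$$

By Fubini's theorem, multiplication by $\varphi_m$ averages the process:

$$X_n[a\varphi_m](t)=\frac1{\lambda(V_m)}\int_{t+V_m}X_n[a](v)\,dv.\tag{10}$$

*Bound for one average.* Let $q=2^m$, let $\epsilon_k$ be independent symmetric signs, and let $N_k$ be independent standard normal variables. For complex numbers $c_k$, Khintchine's inequality reads

$$\mathbb E\Big|\sum_k\epsilon_kc_k\Big|^q\le\mathbb E\Big(\sum_kN_k|c_k|\Big)^q\le q^{q/2}\Big(\sum_k|c_k|^2\Big)^{q/2}.$$

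The first step follows by expanding the even power, since each mixed moment of the signs is nonnegative and at most that of the $N_k$. The second is the bound $\mathbb EN_1^q\le q^{q/2}$.

Take the signs independent of the sample, and let $(\eta_k')$ be an independent copy of $(\eta_k)$. Jensen's inequality and the symmetry of $\eta_k-\eta_k'$ give

$$\mathbb E\|X_n[a]\|_{L^q(K')}\le\mathbb E\Big\|\frac1{\sqrt n}\sum_k\epsilon_k(\eta_k-\eta_k')\Big\|_{L^q(K')}\le2\,\mathbb E\Big\|\frac1{\sqrt n}\sum_k\epsilon_k\eta_k\Big\|_{L^q(K')}.$$

Condition on the sample, apply Khintchine's inequality at each $t$, and integrate over $K'$. Because $|\eta_k(t)|=|a(Z_k)|$ does not depend on $t$, the right side is at most

$$2\sqrt q\,\lambda(K')^{1/q}\,\mathbb E\Big(\frac1n\sum_k|a(Z_k)|^2\Big)^{1/2}\le2\sqrt q\,\lambda(K')^{1/2}\|a\|.$$

Hölder's inequality in (10) gives $\|X_n[a\varphi_m]\|_K\le\lambda(V_m)^{-1/q}\|X_n[a]\|_{L^q(K')}$, and $\lambda(V_m)^{-1/q}\le e$. Hence, with $c=2e\lambda(K')^{1/2}$,

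$$\mathbb E\|X_n[a\varphi_m]\|_K\le c\,2^{m/2}\|a\|.\tag{11}$$

*Telescoping.* Put $T_{nm}=X_n[\varphi_m\varphi_{m+1}]$. Then

$$T_{n,m+1}-T_{nm}=X_n[(\varphi_{m+2}-\varphi_m)\varphi_{m+1}],$$

so (9) and (11) give $\mathbb E\|T_{n,m+1}-T_{nm}\|_K\le4c\,2^{m/2}y_m$. For fixed $n$, the triangle inequality gives $\mathbb E\|X_n-T_{nm}\|_K\le2\sqrt n\,\|1-\varphi_m\varphi_{m+1}\|$, which tends to zero as $m\to\infty$ by (8) and (9). Summing the differences therefore yields

$$\sup_n\mathbb E\|X_n-T_{nm}\|_K\le4c\sum_{r\ge m}2^{r/2}y_r.\tag{12}$$

*Equicontinuity.* For $s,t\in K$, the Cauchy-Schwarz inequality in (10) gives

$$|T_{nm}(t)-T_{nm}(s)|\le\|X_n[\varphi_{m+1}]\|_{L^2(K')}\,\frac{\|\mathbb I_{t+V_m}-\mathbb I_{s+V_m}\|_{L^2(\lambda)}}{\lambda(V_m)}.$$

The first factor has expectation at most $\lambda(K')^{1/2}$, because $\mathbb E|X_n[\varphi_{m+1}](v)|^2\le1$. The second is deterministic, depends only on $m$ and $t-s$, and tends to zero with $t-s$ by continuity of translation in $L^2$. Together with (12), this shows that

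$$\limsup_{\delta\to0}\,\sup_n\mathbb E\,\omega_K(X_n,\delta)\le8c\sum_{r\ge m}2^{r/2}y_r.$$

By (8), the right side tends to zero as $m\to\infty$. Since $X_n(0)=0$, the sequence is tight. ■

**Proof [Theorem 2]** Each $\xi_k^{(B)}$ is a product of centered functions of independent vectors. It has zero mean and, for nonempty $B$ and $C$,

$$\mathbb E\left[\xi_k^{(B)}(t^{(B)})\,\bar\xi_l^{(C)}(s^{(C)})\right]=\begin{cases}\Gamma_B(t^{(B)},s^{(B)})&\text{if }(k,B)=(l,C),\\0&\text{otherwise.}\end{cases}\tag{13}$$

Indeed, in the second case some vector occurs in only one of the two products, and its factor has zero mean. Since $\bar\xi_l^{(C)}(s^{(C)})=\xi_l^{(C)}(-s^{(C)})$, equation (13) determines all covariances of real and imaginary parts. By the central limit theorem, the finite dimensional distributions of $(U_{nB}:B\in\mathcal I_p)$ converge to those of independent Gaussian processes with the stated symmetry and covariance.

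Let $X_n^{(D)}$ be the restriction of $X_n$ obtained by setting $t^{(j)}=0$ for $j\notin D$. By independence of the components, $X_n^{(D)}=\sqrt n\,(f_n^{(D)}-\prod_{j\in D}f^{(j)})$. For nonempty $C$,

$$U_{nC}=\sum_{D\subseteq C}(-1)^{|C\setminus D|}X_n^{(D)}\prod_{j\in C\setminus D}f^{(j)}.$$

To see this, multiply out (2). The result is the same sum with $\sqrt nf_n^{(D)}$ in place of $X_n^{(D)}$, and the difference is a multiple of $\sum_{D\subseteq C}(-1)^{|C\setminus D|}=0$. Thus $U_{nC}$ is the image of $X_n$ under a fixed continuous map, and it is tight by Theorem 1. Finitely many tight sequences are jointly tight, so $(U_{nB}:B\in\mathcal I_p)\Rightarrow(R_B:B\in\mathcal I_p)$.

Tightness also implies that the supremum of each $|U_{nC}|$ over any cube is $O_P(1)$. By (3), the supremum of $|R_{nB}-U_{nB}|$ over any cube is $O_P(n^{-1/2})$. Slutsky's lemma completes the proof. ■

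**Proof [Theorem 3]** For nonempty $C$, regard $L^2(w_C)$ as a real separable Hilbert space with inner product $(x,g)=\operatorname{Re}\int x\bar g\,dw_C$. By (13) and Tonelli's theorem, $\mathbb E\int|\xi_1^{(C)}|^2dw_C=\prod_{j\in C}\tau_j<\infty$. By (13) and Fubini's theorem, the centered variables $(\xi_k^{(B)},g)$ and $(\xi_l^{(C)},g')$ are uncorrelated when $(k,B)\ne(l,C)$.

Let $(g_r)$ be an orthonormal basis of $L^2(w_C)$. The numbers $\sigma_r^2=\mathbb E(U_{nC},g_r)^2=\mathbb E(\xi_1^{(C)},g_r)^2$ are summable and do not depend on $n$. Choose positive $b_r\to\infty$ with $\sum_rb_r\sigma_r^2<\infty$. The sets $\{x:\sum_rb_r(x,g_r)^2\le M\}$ are compact, so Markov's inequality shows that $U_{nC}$ is tight.

For any $h_B\in L^2(w_B)$, the central limit theorem gives

$$\mathbb E\exp\Big(i\sum_{B\in\mathcal I_p}(U_{nB},h_B)\Big)\to\prod_{B\in\mathcal I_p}\exp\Big(-\frac12\mathbb E(\xi_1^{(B)},h_B)^2\Big).$$

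Hence, the $U_{nB}$ converge jointly to independent Gaussian elements as stated.

For a product measure, the $L^2$ norm of a product of functions of disjoint variables is the product of their norms. By (3), the norm of $R_{nB}-U_{nB}$ in $L^2(w_B)$ is therefore $O_P(n^{-1/2})$. The convergence of the processes follows from Slutsky's lemma, and that of the statistics from the continuous mapping theorem.

Finally, under (6), the process $R_B$ of Theorem 2 belongs almost surely to $L^2(w_B)$ by Tonelli's theorem. Each $(R_B,h_B)$ is a mean square integral of jointly Gaussian variables, so it is normal with zero mean and variance $\mathbb E(\xi_1^{(B)},h_B)^2$. This identifies the two limits. ■

**Proof [Theorem 4]** The components of each $Z_k$ are independent, and (3) is an algebraic identity. Independence between different $Z_k$ was used above only for the tightness of $X_n$, for (13), and for the central limit theorem. These three points are checked in turn.

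For (i), note first that (6) for $f^{(1)}$ implies (6) for $f$. With $\psi_1=(1-\operatorname{Re}f^{(1)})^{1/2}$, Minkowski's inequality gives $\psi(t)\le\sum_j\psi_1(t^{(j)})$. Products of level sets then give $\bar\psi(h^p)\le p\,\bar\psi_1(h)$, and it remains to substitute $h^p$ for $h$ in (6).

Now split the indices $k\le n$ into residue classes modulo $p$, of sizes $n_1,\ldots,n_p$. Within a class, the $Z_k$ are independent. Thus $X_n$ is a linear combination, with coefficients $(n_r/n)^{1/2}\le1$, of $p$ sequences which are tight by Theorem 1. It is therefore tight.

Next, $\xi_k^{(B)}$ is a product of centered functions of the variables $Y_{k+j-1}$, $j\in B$. Hence, the expectation in (13) vanishes unless $B+k=C+l$. If $B=C$, or if both sets belong to $\mathcal B_p$, comparison of smallest elements shows that this equality forces $(k,B)=(l,C)$. These are the only cases of (13) required when $\mathcal I_p$ is replaced by $\mathcal B_p$.

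Lastly, the sequence $(Z_k)$ is stationary and $(p-1)$-dependent. The central limit theorem for such sequences applies to every real linear combination considered above, and all covariances at nonzero lags vanish by (13). The proofs of Theorems 2 and 3 now give (i) and (ii). ■
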